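# Sparsity and Approximability: A Dichotomy for Crowd Influence Maximization with a Deadline

Claude

*Autonomous unpublished manuscript*

***Abstract*—Crowd influence destroys the submodularity of the Social Influence Maximization Problem (SIMP). Zheng, Wang, and Wu proposed that the structure of Online Social Networks (OSNs) can restore approximability. This paper determines which structures do so when influence is counted up to a fixed deadline. Crowds and weights are arbitrary, and any of the $n$ users can be one of the $k$ seeds. On a nowhere dense class of networks, a randomized greedy algorithm has ratio $\Omega(k^{-\epsilon})$ for every $\epsilon>0$. On every other subgraph-closed class, ratio $n^{\epsilon-1}$ is NP-hard for some fixed deadline. Bounded expansion gives a constant ratio, and polynomial expansion gives an approximation scheme. Chung–Lu scale-free networks have a transition at power-law exponent $\gamma=3$. For $\gamma>3$, with high probability, local search has ratio $1-\epsilon$ for all deadlines up to $c\,\epsilon\ln(n/k)$, where $c>0$ is a constant. For $2<\gamma<3$, ratio $n^{\epsilon-1}$ is unattainable for some fixed deadline unless NP = RP. Both hardness results use crowds of unbounded size. No guarantee depends on the supermodular degree.**

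***Index Terms*—Social influence maximization; crowd influence; nowhere dense graphs; scale-free networks; local search.**

## I. Introduction

A user of an OSN may ignore each of her friends separately and still follow them when they act together. Zheng, Wang, and Wu [1] modeled this crowd influence by an independent cascade in a directed hypergraph. The resulting SIMP is not submodular, and ratio $n^{\epsilon-1}$ is NP-hard. They argued that social networks have enough structure to escape this bound.

Their approach uses the supermodular degree $\Delta$, the largest number of users who can raise the marginal gain of one user. Their best ratio is $1-e^{-1/(\Delta+1)}$, in time exponential in $\Delta$. For scale-free networks with suitable weights, they argue that $\Delta=o(n)$. Such a bound yields neither a constant ratio nor polynomial time. The underlying question therefore remains: *on which networks is crowd influence approximable?*

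A small example shows why $\Delta$ does not answer it. Suppose that Charlie follows only the crowd formed by Alice and Bob. Half of the other users can influence Alice, and the other half can influence Bob. Every user in the first half complements every user in the second, so $\Delta=\Omega(n)$ although the network is a tree. Yet these complementarities are easy to handle, because we can seed Alice and Bob directly. In general, seeds can be replaced by users who separate them from their targets. What matters is how many small separators are needed, and this depends only on the network.

We use this observation to answer the question for cascades with a deadline $t$. An adversary may place any crowds and any weights on the network. Our contributions are the following.

- **A dichotomy.** On a nowhere dense class, for each fixed $t$, a greedy algorithm with a constant cap has ratio $\Omega(k^{-\epsilon})$ for every $\epsilon>0$. Under bounded expansion its ratio is constant (Theorem 3). On every other subgraph-closed class, ratio $n^{\epsilon-1}$ is NP-hard for some fixed $t$ (Theorem 1).
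- **An approximation scheme.** For fixed $t$, local search has ratio $1-\epsilon$ on classes of polynomial expansion, including planar and minor-free networks. Under bounded treewidth no deadline is needed (Theorem 4).
- **A transition for scale-free networks.** In the Chung–Lu model with $\gamma>3$, local search has ratio $1-\epsilon$ whenever $t\le c\,\epsilon\ln(n/k)$, with high probability over the network (Theorem 5). For $2<\gamma<3$, ratio $n^{\epsilon-1}$ is unattainable for some fixed $t$ unless NP = RP (Theorem 2).

The algorithms are randomized. They run in polynomial time, with exponents that depend on the fixed parameters.

## II. Related Works

Submodular cascades admit ratio $1-1/e-\epsilon$ on all networks [2], [3]. Beyond submodularity, guarantees usually restrict the objective. Examples are bounded supermodular degree [1], [4], [5], bounded supermodular width [6], and a small number of almost submodular nodes [7]. The authors of [1] also observed experimentally that adding a few seeds per iteration works well. Theorem 3 gives a guarantee for a capped rule of this kind.

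Restricting the network has been less successful. Schoenebeck and Tao [8] proved strong hardness on hierarchical blockmodels. Schoenebeck, Tao, and Yu [9] found optimal seeds for a particular contagion on stochastic hierarchical blockmodels. Exact algorithms for deterministic thresholds are known under bounded treewidth [10] and, with a deadline, under bounded clique-width [11]. Deadlines are also standard in submodular influence maximization [12]. We know of no earlier classification of networks for arbitrary stochastic crowd influence.

Our tools come from sparsity theory [13]. Nowhere denseness is the known boundary for first-order model checking on subgraph-closed classes [14], [15]. Our use of weak coloring orders follows [14], [16], and the other results that we need [17]–[21] are stated below. Demaine et al. [22] showed that Chung–Lu graphs have bounded expansion when the degree tail is supercubic, so the structural role of exponent 3 is due to them. Bounded expansion alone would give us only a constant ratio for a fixed deadline.

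Recursive divisions go back to Frederickson [23]. They have been used to analyze local search for covering [21], [24], and for budgeted clustering and coverage [25], [26]. We follow that method. The additional difficulty here is that removing one seed can destroy the value of many others, which we overcome by seeding the boundaries of the division.

## III. Model and Formulation

### A. Model and Notations

Let $G=(V,E)$ be a directed hypergraph with $n=|V|$. A hyperedge $e$ has a nonempty head $H_e$, a tail $T_e$ disjoint from $H_e$, and a rational weight $w_e\in[0,1]$.

***Definition** 1:* An undirected graph $\Gamma$ on $V$, called the *network*, *carries* $G$ if $uy$ is an edge of $\Gamma$ whenever $u\in H_e$ and $y\in T_e$ for some $e$.

Thus a user can be influenced by any crowd of her friends. Members of a crowd need not know each other. Paths refer to $\Gamma$ and may have length zero.

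### B. Independent Cascade with a Deadline

Each pair $(e,y)$ with $y\in T_e$ is independently *live* with probability $w_e$. The set of live pairs is a *realization*. For a seed set $S$, put $A_0(S)=S$ and

$$A_{i+1}(S)=A_i(S)\cup\{y: H_e\subseteq A_i(S)\text{ for some live }(e,y)\}.$$

These sets are monotone in $S$. For a deadline $t\ge1$, the influence spread is $\sigma(S)=\mathbb E|A_t(S)|$.

### C. Problem Formulation

Given $G$, $t$, and $1\le k\le n$, the SIMP is to maximize $\sigma(S)$ over all $S\subseteq V$ with $|S|\le k$. The problem of [1] is the case $t=n$. A randomized algorithm has ratio $\rho$ if it returns at least $\rho$ times the optimum with probability at least $2/3$.

***Definition** 2 ([13]):* A *depth-$r$ minor* is obtained from a subgraph by contracting disjoint connected subgraphs of radius at most $r$. A class $\mathcal C$ of graphs is *nowhere dense* if, for each $r$, some clique is not a depth-$r$ minor of any member. It has *bounded expansion* if the average degree of these minors is bounded by a function of $r$. It has *polynomial expansion* if that function is a polynomial.

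Each property implies the preceding one. Each is preserved when all subgraphs are added to the class, so we assume throughout that classes are subgraph-closed.

***Definition** 3 (Chung–Lu model [27]):* Fix $\gamma>2$ and $\mu>0$, and let $x_i=(n/i)^{1/(\gamma-1)}$. The *scale-free network* $\Gamma(n,\gamma,\mu)$ joins nodes $i,j\in\{1,\dots,n\}$ independently with probability $\min\{1,\mu x_ix_j/n\}$.

The hypergraph may be chosen after the network is drawn. "With high probability" means with probability tending to one as $n\to\infty$.

## IV. Analysis

### A. Replacing Seeds by Separators

***Definition** 4:* A set $B$ *$t$-separates* a node $y$ from a set $D$ if every path of length at most $t$ from $y$ to $D$ contains a node of $B$. Endpoints count.

***Lemma** 1:* Suppose that $B$ $t$-separates $y$ from $D$. In every realization, $y\in A_t(S)$ implies $y\in A_t((S\setminus D)\cup B)$.

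*Proof:* Let $S'=(S\setminus D)\cup B$. We show by induction on $i$ that each $v\in A_i(S)\setminus A_i(S')$ has a walk of length at most $i$ to $D$ that avoids $B$. Since $v\notin S'$, we have $v\notin B$. If $v\in S$, then $v\in D$ and we are done. Otherwise $i\ge1$, and some live $(e,v)$ has $H_e\subseteq A_{i-1}(S)$. Some $u\in H_e$ lies outside $A_{i-1}(S')$, and we prepend the edge $vu$ to its walk. Taking $i=t$ proves the lemma. ■

We next settle the evaluation of $\sigma$. Draw $N=\lceil 2n^3/\delta^2\rceil$ realizations, and let $\hat\sigma$ be the average spread over them. Nonempty sets have $\sigma(S)\ge1$. By Hoeffding's inequality and a union bound, with probability at least $1-4^{-n}$,

$$(1-\delta)\sigma(S)\le\hat\sigma(S)\le(1+\delta)\sigma(S)\quad\text{for all }S\subseteq V.\tag{1}$$

Our algorithmic proofs hold for every distribution of realizations. We therefore run the algorithms on $\hat\sigma$, retaining a factor of at least $1-2\delta$, and continue to write $\sigma$. Its values are then computable multiples of $1/N$.

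### B. Inapproximability Outside Nowhere Dense Classes

We amplify Set Cover, in the spirit of [2]. Take an instance with $q$ sets and elements in total, in which every element lies in some set and the budget is $k<q$. An *amplifier of depth $h$* has a node for each set, a node for each element, disjoint layers $I_1,\dots,I_h$, and possibly some isolated nodes. Its hyperedges all have weight one:

- Each set node has an ordinary edge to each of its elements.
- Each node of $I_1$ has one incoming hyperedge, whose head consists of all element nodes.
- Each node of $I_{j+1}$ has one incoming hyperedge, whose head consists of more than $k$ nodes of $I_j$.

***Lemma** 2:* If $k$ sets cover all elements, then $k$ seeds activate all layers within $h+1$ steps. Otherwise, no set of at most $k$ seeds ever activates more than $2q$ nodes.

*Proof:* In the first case, seed the cover. In the second case, some element node stays inactive, since otherwise replacing each seeded element by a set containing it would give a cover. Hence only seeds are active in $I_1$. There are at most $k$ of them, so by induction only seeds are active in every layer. At most $q+k$ nodes are active in total. ■

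We use the following standard property.

*Fact 1 ([13], [15]):* If a subgraph-closed class is not nowhere dense, there is an $r\ge1$ such that, for every graph, the class contains its subdivision in which each edge becomes a path of length $r$.

***Theorem** 1:* Let $\mathcal C$ be subgraph-closed and not nowhere dense, and let $0<\epsilon<1$. For some fixed deadline, it is NP-hard to approximate the SIMP on networks in $\mathcal C$ within ratio $n^{\epsilon-1}$.

*Proof:* Take $r$ from Fact 1, and set $h=\lceil3/\epsilon\rceil$ and $b=5rq^2$. Let $I_j$ consist of $b^j$ blocks of $q$ nodes. Arrange the blocks in a complete $b$-ary tree whose root is the set of element nodes. The incoming head of each layer node is its parent block. This amplifier has at most $2qb^h$ nodes, which we call *original*.

Replace each connection from a head node to a tail node by a private path of length $r$. If $r>1$, ordinary edges of weight one carry the influence to the last inner node of the path, and that node takes the place of the original one in the head. The network now belongs to $\mathcal C$. Each original node starts at most $bq$ paths and ends at most $q$ paths. Hence $n\le2rq^2b^h\le b^{h+1}$.

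Set $t=r(h+1)$. If a cover exists, the optimum is at least $b^h$.

Suppose that no cover exists. Move every seed on an inner node to the end of its path. Every original node that was eventually active still is, so Lemma 2 bounds their number by $2q$. An active inner node lies on a path that starts at an active original node or contains a seed. The spread is therefore at most

$$2q+(2q\cdot bq+k)r\le5rq^2b=b^2.$$

Finally, $n^{\epsilon-1}b^h\ge b^{\epsilon(h+1)-1}>b^2$, so the stated ratio distinguishes the two cases. ■

### C. Inapproximability for Exponents Below Three

***Theorem** 2:* Fix $2<\gamma<3$, $\mu>0$, and $0<\epsilon<1$. There is a fixed deadline $t$ for which the following holds unless NP = RP. No randomized polynomial-time algorithm has, for all large $n$ and with probability at least $1/2$ over $\Gamma=\Gamma(n,\gamma,\mu)$, ratio $n^{\epsilon-1}$ on all instances carried by $\Gamma$ with $k\le n^\epsilon$.

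*Proof:* Let $\beta=1/(\gamma-1)\in(1/2,1)$. Choose $0<\eta\le(2\beta-1)\epsilon/8$ with $1/\eta$ an integer. Let $h$ be the least integer with $(h+1)\eta\ge1-\epsilon/2$. Then $h\ge1$ and $(h+1)\eta<1$. Given a Set Cover instance with $q$ large, draw $\Gamma$ with $n=q^{1/\eta}$. Put

$$I_0=\{1,\dots,q\},\qquad I_j=\{q^j+1,\dots,q^{j+1}\}\quad(1\le j\le h).$$

For $u,v\in I_0\cup I_1$, we have $x_ux_v/n\ge n^{2\beta-1-4\beta\eta}\to\infty$. So $I_0\cup I_1$ is a clique.

Let $1\le j<h$ and $a=(j+1)\eta$, so that $2\eta\le a<1-\epsilon/2$. The expected number of neighbors in $I_j$ of a node of $I_{j+1}$ is at least

$$\tfrac12\min\{n^a,\ \mu n^{(2\beta-1)(1-a)-\beta\eta}\}\ge\tfrac12\min\{n^{2\eta},\mu n^{3\eta}\}=\tfrac12q^2.$$

By Chernoff's inequality and a union bound, with high probability all these numbers exceed $q>k$.

Place the set and element nodes in $I_0$. For $j\ge1$, let the incoming head of each node of $I_{j+1}$ be its neighborhood in $I_j$. This gives an amplifier carried by $\Gamma$. With $t=h+1$, the optimum is at least $|I_h|\ge\frac12n^{1-\epsilon/2}$ if a cover exists, and at most $2n^\eta$ otherwise. Since $\eta<\epsilon/2$, ratio $n^{\epsilon-1}$ distinguishes these cases. We accept only if the amplifier was built and the returned seeds activate more than $2q$ nodes. The error is one-sided, so Set Cover is in RP. ■

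## V. Algorithms

### A. Capped Greedy

Algorithm 1 adds at most $L$ seeds per iteration. Unlike the capped greedy of [1], it examines all sets of that size and needs no modularity sets.

**Algorithm 1** Capped Greedy

Input: a hypergraph $G$, a deadline $t$, a budget $k$, and a cap $L$.
Output: a seed set $S$.

1. If $k\le L$, return an optimal set by exhaustive search.
2. Set $S=\emptyset$.
3. Repeat $\lfloor k/L\rfloor$ times: add to $S$ a set $B$ with $|B|\le L$ that maximizes $\sigma(S\cup B)$.

***Definition** 5:* A *relay family* for a set $O$ is a family $\mathcal B$ of node sets such that every node is $t$-separated from $O$ by some member of $\mathcal B$.

***Lemma** 3:* If an optimal set $O$ has a relay family of $m$ sets, each of size at most $L$, then Algorithm 1 has ratio $1-e^{-k/(2Lm)}$.

*Proof:* Assume $k>L$. Lemma 1 with $S=D=O$ gives $A_t(O)\subseteq\bigcup_{B\in\mathcal B}A_t(B)$. For any current set $S$, it follows that

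$$A_t(O)\setminus A_t(S)\subseteq\bigcup_{B\in\mathcal B}\big(A_t(S\cup B)\setminus A_t(S)\big).$$

Hence $\sigma(O)-\sigma(S)\le\sum_{B\in\mathcal B}[\sigma(S\cup B)-\sigma(S)]$. Each iteration closes at least a $1/m$ fraction of the remaining gap, and there are at least $k/(2L)$ iterations. ■

To construct relay families, we use three properties of a nowhere dense class $\mathcal C$. Facts 3 and 4 hold for every $\epsilon>0$, and with $\epsilon=0$ under bounded expansion.

*Fact 2 ([17]; [18, Theorem 9]):* For each $r$ there are an integer $p\ge2$ and an increasing polynomial $\psi$ with the following property. If $Y$ is a set of at least $\psi(m)$ nodes of $\Gamma\in\mathcal C$, there is a set $X$ with $|X|<p$ such that $m$ nodes of $Y\setminus X$ have pairwise distances greater than $r$ in $\Gamma-X$.

*Fact 3 ([13], [19]):* Given a linear order of the nodes, let $W_r(v)$ be the set of nodes $u$ such that some $v$–$u$ path of length at most $r$ has $u$ as its least node. For fixed $r$, every $m$-node graph in $\mathcal C$ has an order with $\max_v|W_r(v)|=O(m^\epsilon)$.

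*Fact 4 ([18, Theorem 4]):* Fix a first-order formula $\varphi(y;\bar z)$ on graphs, where $y$ is a single variable. The *type* of a node $y$ over a nonempty set $Z$ is the set of tuples $\bar z$ from $Z$ that satisfy $\varphi(y;\bar z)$. A graph in $\mathcal C$ has $O(|Z|^{1+\epsilon})$ distinct types over $Z$.

***Lemma** 4:* Let $\mathcal C$ be nowhere dense and let $t$ be fixed. There is a constant $L$ such that, for every $\epsilon>0$, each set $O$ of $k\ge1$ nodes of $\Gamma\in\mathcal C$ has a relay family of $O(k^{1+\epsilon})$ sets of size at most $L$. Under bounded expansion, $O(k)$ sets suffice.

*Proof:* Take $p$ and $\psi$ from Fact 2 with $r=2t$. Say that $y$ is *linked* to a set $D$ if no set $X$ with $y\notin X$ and $|X|<p$ $t$-separates $y$ from $D$. Let $Z$ be the set of nodes linked to $O$. Paths of length zero show that $O\subseteq Z$.

*Step 1: in any graph of $\mathcal C$, fewer than $\psi(|D|+1)$ nodes are linked to $D$.* Otherwise, Fact 2 gives a set $X$ and $|D|+1$ linked nodes outside $X$, with pairwise distances greater than $2t$ after $X$ is deleted. Each has a path of length at most $t$ to $D$ that avoids $X$. Two of these paths end at the same node, a contradiction.

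*Step 2: all nodes of $Z$ remain linked to $O$ in a subgraph $\Gamma'$ with $k^{O(1)}$ nodes.* For $y\in Z$, start with $X=\emptyset$ and record a path of length at most $t$ from $y$ to $O$ that avoids $X$. If $|X|+1<p$, recurse on $X\cup\{x\}$ for each node $x\ne y$ of this path. At most $pt^p$ paths are recorded.

Consider any $X^*$ with $y\notin X^*$ and $|X^*|<p$. If the path recorded for some $X\subseteq X^*$ meets $X^*$, the recursion continues with a larger subset of $X^*$. Hence some recorded path avoids $X^*$. Let $\Gamma'$ be the union of the recorded paths over all $y\in Z$. Step 1 bounds its size.

*Step 3: $|Z|=O(k^{1+\epsilon})$.* We work in $\Gamma'\in\mathcal C$. For any fixed $\epsilon'>0$, Fact 3 gives an order with $\omega=\max_v|W_{2t}(v)|=O(k^{\epsilon'})$. Let $Q=\bigcup_{s\in O}W_t(s)$, so $|Q|\le k\omega$.

For $y\in Z$, let $C_y$ consist of the least nodes of the paths of length at most $t$ from $y$ to $O$. Then $\emptyset\ne C_y\subseteq Q\cap W_t(y)$. Let $z$ be the greatest node of $C_y$. For each $u\in C_y$, there is a walk from $z$ through $y$ to $u$ of length at most $2t$ with no node below $u$. Thus $C_y\subseteq W_{2t}(z)$.

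Every path of length at most $t$ from $y$ to $O$ therefore has an initial segment ending in $W_{2t}(z)$. Since $y$ is linked to $O$, it is linked to $W_{2t}(z)$. Applying Step 1 for each $z\in Q$ gives

$$|Z|\le k\,\omega\,\psi(\omega+1).$$

This is $O(k^{1+\epsilon})$ for small $\epsilon'$, and it is $O(k)$ under bounded expansion.

*Step 4: in $\Gamma$, for $0\le i\le t$, each node $y$ is $i$-separated from $O$ by at most $p^i$ nodes of $Z$.* We use induction on $i$. If $y\in Z$, take $\{y\}$. If $y\notin Z$ and $i=0$, take $\emptyset$, since $y\notin O$. Otherwise, choose a set $X$ with $y\notin X$ and $|X|<p$ that $t$-separates $y$ from $O$. Take the union of the $(i-1)$-separators of the nodes of $X$. A path of length at most $i$ from $y$ to $O$ meets $X$ with at most $i-1$ steps remaining, so it meets this union.

*Step 5: few separators suffice.* Let $L=p^t$. Let $\varphi(y;z_1,\dots,z_L,z)$ say that every $y$–$z$ path of length at most $t$ contains one of $z_1,\dots,z_L$. Since $O\subseteq Z$, nodes of the same type over $Z$ are $t$-separated from $O$ by the same nonempty subsets of $Z$ of size at most $L$. Step 4 provides such a subset for each type, after enlarging an empty separator by one node. Choose one per type. Fact 4 and Step 3, with $\epsilon$ rescaled, bound their number. ■

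***Theorem** 3:* Fix a nowhere dense class and a deadline. With a suitable constant cap, Algorithm 1 runs in polynomial time and has ratio $\Omega(k^{-\epsilon})$ for every $\epsilon>0$ on networks in the class. Under bounded expansion, its ratio is $\Omega(1)$.

*Proof:* Apply Lemmas 3 and 4 to an optimal set of size $k$, and use (1) with $\delta=1/4$. Each iteration examines $O(n^L)$ sets. ■

Theorems 1 and 3 form the dichotomy. The key point of Lemma 4 is that relay sets need not lie inside the optimal solution. They may use the intermediate users through whom its influence passes.

### B. Local Search

To approach the optimum, we exchange seeds instead of only adding them.

**Algorithm 2** Local Search

Input: a hypergraph $G$, a deadline $t$, a budget $k$, and a swap size $\ell$.
Output: a seed set $S$.

1. Let $S$ be any set of $k$ nodes.
2. While some $S'$ has $|S'|=k$, $|S'\setminus S|\le\ell$, and $\sigma(S')>\sigma(S)$, replace $S$ by $S'$.

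Each iteration gains at least $1/N$ and examines $n^{O(\ell)}$ sets. The running time is thus polynomial for fixed $\ell$.

For $Z\subseteq V$, the *projection* $\pi(y)$ of a node $y$ is the set of nodes of $Z$ that $y$ reaches by a path of length at most $t$ with no other node in $Z$. In particular, $\pi(y)=\{y\}$ for $y\in Z$. Given sets $P_1,\dots,P_m$, called *pieces*, the *boundary* of $P_i$ is $X_i=P_i\cap\bigcup_{j\ne i}P_j$.

***Definition** 6:* An *$(L,\delta)$-division* for a set $U$ is a list of pieces with union $Z\supseteq U$ such that:

1. Each edge of $\Gamma[Z]$ and each projection onto $Z$ lies within one piece.
2. $|(P_i\cap U)\cup X_i|\le L$ for all $i$.
3. $\sum_i|X_i|\le\delta|U|$.

***Lemma** 5:* Let $0<\delta<1/5$ and let $L$ be a positive integer. Suppose that every nonempty set of at most $2k$ nodes has an $(L,\delta)$-division. Then Algorithm 2 with $\ell\ge\max\{2L^2,L/\delta\}$ has ratio $1-5\delta$.

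*Proof:* If $k\le\ell$, the output is optimal, so assume $k>L/\delta$. Let $S$ be the output and $O$ an optimal set of size $k$. Take a division for $U=S\cup O$. Partition $V$ into sets $Y_i$ so that $\pi(y)\subseteq P_i$ for $y\in Y_i$. We claim that, for $y\in Y_i$:

- (a) $X_i$ $t$-separates $y$ from $Z\setminus P_i$.
- (b) $X_j$ $t$-separates $y$ from $P_j$ whenever $j\ne i$.

Consider a path of length at most $t$ from $y$ to $Z$, and list its nodes in $Z$ in order. The first lies in $P_i$. Two consecutive nodes of the list are adjacent or lie in the projection of a node between them, so they share a piece. Thus the list can enter or leave a piece only at a boundary node of that piece. This proves (a). It also proves (b), because a first node in $P_i\cap P_j$ already belongs to $X_j$.

Put $S_i=S\cap(P_i\setminus X_i)$, $O_i=O\cap(P_i\setminus X_i)$, and $\sigma_i(R)=\mathbb E|A_t(R)\cap Y_i|$.

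We first make room in the budget for the boundaries. Sort the indices with $O_i\ne\emptyset$ by decreasing $\sigma_i(O)/|O_i|$. *Keep* the longest prefix with $\sum|O_i|\le(1-4\delta)k$, and also keep all indices with $O_i=\emptyset$. If any index is dropped, the prefix contains more than $(1-4\delta)k-L\ge(1-5\delta)k$ of the at most $k$ nodes in the sets $O_i$. In either case,

$$\sum_{i\text{ kept}}\sigma_i(O)\ge(1-5\delta)\sigma(O).\tag{2}$$

For kept $i$, let $R_i=O_i$ and $g_i=\sigma_i(O)-\sigma_i(S)$. For other $i$, let $R_i=\emptyset$ and $g_i=-\sigma_i(S)$. For an index set $J$, define

$$S_J=\Big(S\setminus\bigcup_{j\in J}S_j\Big)\cup\bigcup_{j\in J}(R_j\cup X_j).$$

If $i\notin J$, apply Lemma 1 and (b) with $D=\bigcup_{j\in J}S_j$ and $B=\bigcup_{j\in J}X_j$. This gives $\sigma_i(S_J)\ge\sigma_i(S)$. If $i\in J$ is kept, apply Lemma 1 and (a) to the seeds $O$, with $D=O\setminus P_i$ and $B=X_i$. This gives $\sigma_i(S_J)\ge\sigma_i(O_i\cup X_i)\ge\sigma_i(O)$. Writing $c_i=|R_i|+|X_i|-|S_i|$, we obtain

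$$\sigma(S_J)\ge\sigma(S)+\sum_{j\in J}g_j,\qquad|S_J|\le k+\sum_{j\in J}c_j.\tag{3}$$

The $c_i$ are integers in $[-L,L]$. Since $\sum_i|X_i|\le2\delta k$ and $\sum_i|S_i|\ge k-2\delta k$, their sum is at most zero.

We split the indices into groups of size at most $2L$, each with $\sum c_i\le0$. Add dummy ones to make the total zero. Order the numbers by taking a negative one when the running sum is positive, and a nonnegative one otherwise. All prefix sums lie in $(-L,L]$. If there are at least $2L$ numbers, two of the first $2L+1$ prefix sums agree, counting the empty prefix. Remove the zero-sum segment between them and repeat. The numbers left at the end form the last group. Finally, discard the dummies.

For each group $J$, we have $|S_J|\le k$ and $|S_J\setminus S|\le2L^2$. Padding $S_J$ with nodes of $S$ gives a set examined by Algorithm 2. Local optimality and (3) imply $\sum_{j\in J}g_j\le0$. Summing over the groups and using (2) completes the proof. ■

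The seeded boundaries play two roles here. They replace the optimal seeds outside a piece, and they protect the users outside the piece from the removal of current seeds.

### C. Networks with Small Separators

A *separation* of a graph is a pair $(P',P'')$ of sets that cover its nodes, with no edge between $P'\setminus P''$ and $P''\setminus P'$. Its *order* is $|P'\cap P''|$. It *balances* $W$ if each of these two differences contains at most $2|W|/3$ nodes of $W$. The next lemma is the usual recursive division [23], with marked nodes.

***Lemma** 6:* For all $c,\alpha,\delta>0$ there is an integer $L\ge2$ with the following property. Let $F$ be a graph and $W\subseteq V(F)$. Suppose that, whenever $W\cap P\subseteq W'\subseteq P\subseteq V(F)$ and $W'\ne\emptyset$, the graph $F[P]$ has a separation of order at most $c|W'|^{1-\alpha}$ that balances $W'$. Then $V(F)$ is a union of pieces such that every clique lies in one piece, $|(P_i\cap W)\cup X_i|\le L$ for all $i$, and $\sum_i|X_i|\le\delta|W|$.

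*Proof:* Start with the piece $V(F)$ and mark $W$. While a piece has a marked set $W'$ with $|W'|>L$, replace it by the two sides of the assumed separation. Both sides inherit their marks, and their intersection is marked in both. Every clique stays within one side.

For large $L$, each side has at most $3|W'|/4$ marks. Together they have at most $(1+2c|W'|^{-\alpha})|W'|$ marks. Along a branch of the recursion, the numbers of marks decrease geometrically. The final total is therefore at most

$$|W|\prod_{j\ge0}\Big(1+2c\big((4/3)^jL\big)^{-\alpha}\Big)\le(1+\delta/2)|W|$$

for large $L$. A node that lies in $j\ge2$ final pieces is marked in all of them. It contributes $j\le2(j-1)$ to $\sum_i|X_i|$, and at least $j-1$ to the increase in the number of marks. Both bounds follow. ■

We use three further results.

*Fact 5 ([28]; [21, Theorem 20]):* In a graph of treewidth at most $\tau$, every node set is balanced by a separation of order at most $\tau+1$. For a class of polynomial expansion there are $c,\alpha>0$ such that each $m$-node member has a separation of order at most $cm^{1-\alpha}$ that balances its whole node set.

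*Fact 6 ([20, closure lemma]):* For a class of bounded expansion and fixed $t$, there is a constant $c_0\ge1$ with the following property. Every node set $U$ lies in a set $Z$ such that $|Z|\le c_0|U|$ and all projections onto $Z$ have size at most $c_0$.

*Fact 7 ([21, Section 3.3]):* Fix $t$, $c_0$, and a class of polynomial expansion. In a member of the class, take connected subgraphs of radius at most $t$, with each node in at most $c_0$ of them. Join two subgraphs if they intersect or are connected by an edge. The resulting graphs form a class of polynomial expansion.

***Theorem** 4:* Fix $0<\epsilon<1$. With a suitable constant swap size, Algorithm 2 has ratio $1-\epsilon$ in each of the following cases:

1. The deadline is fixed, and the network belongs to a fixed class of polynomial expansion.
2. The network has bounded treewidth, and the deadline is arbitrary.

*Proof:* Let $\delta=\epsilon/7$. By Lemma 5 and (1), it suffices to find an $(L,\delta)$-division for each nonempty $U$, with $L$ constant.

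In the first case, take $Z$ from Fact 6. For $z\in Z$, the set $\{y:z\in\pi(y)\}$ induces a connected subgraph of radius at most $t$ around $z$. Each node lies in at most $c_0$ of these sets. Fact 7 gives a graph $F$ on $Z$ from a class of polynomial expansion. The edges of $\Gamma[Z]$ and the projections are cliques of $F$. By Fact 5, Lemma 6 applies with $W=Z$ and accuracy $\delta/c_0$. Its pieces form the required division.

In the second case, apply Lemma 6 with $F=\Gamma$, $W=U$, and $\alpha=1$. Here $Z=V$, so all projections are singletons for every $t$. ■

### D. Scale-Free Networks with Exponents Above Three

Random networks can contain large expanders, so Theorem 4 does not cover them. However, Lemma 5 only requires a division of the part of the network that connects nearby seeds. We show that this part is almost a forest.

***Lemma** 7:* Let $0<\delta<1$. Suppose that every subgraph of $\Gamma$ with $m\le8tk$ nodes has at most $(1+\frac{\delta}{32t})m$ edges. Then every nonempty set $U$ of at most $2k$ nodes has an $(L,\delta)$-division, where $L$ depends only on $\delta$.

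*Proof:* Let $u=|U|$, and start with the edgeless graph $F$ on $U$. An *ear* is a path of length at most $2t$ between distinct nodes of $F$, with no edge and no inner node in $F$. Add ears to $F$ as long as possible.

After $j$ ears, $F$ has at most $u+(2t-1)j$ nodes, and its edges outnumber its nodes by $j-u$. At $j=2u$, it would have at most $4tu\le8tk$ nodes and an excess of $u$ edges. The hypothesis permits an excess of only $\delta u/8$. So the process stops earlier, with a node set $Z$ of size at most $4tu$.

Since no ear remains, $F=\Gamma[Z]$. Every projection onto $Z$ has at most one node, because paths from a node outside $Z$ to two nodes of its projection would together contain an ear.

In each component of $F$ with more edges than nodes, delete edges outside a spanning tree until the two numbers agree. Applying the hypothesis to the union of these components shows that $d\le\delta u/8$ edges are deleted. Every component now has at most one cycle, so the remaining graph has treewidth at most two.

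Apply Lemma 6 to this graph with accuracy $\delta/4$, where $W$ consists of $U$ and the ends of the deleted edges. Then add each deleted edge as a two-node piece. All new boundary nodes belong to $W$, so the size bound is preserved. The total boundary size is at most $\frac\delta4(u+2d)+4d\le\delta u$. ■

***Lemma** 8:* Fix $\gamma>3$ and $\mu>0$. There is a constant $K>1$ such that $\Gamma(n,\gamma,\mu)$ has the following property with high probability. For every real $\lambda\ge1$, every subgraph with $m\le nK^{-\lambda}$ nodes has at most $(1+1/\lambda)m$ edges.

*Proof:* Fix $0<\eta<\gamma-3$ and let $\beta=\eta/(2+\eta)$. Since $x_i\ge1$ and $(2+\eta)/(\gamma-1)<1$, there is a constant $M$ with

$$\sum_ix_i^2\le\sum_ix_i^{2+\eta}\le Mn.$$

For $1\le j\le2m$, let $E_{m,j}$ be the expected number of subgraphs with $m$ nodes, $h=m+j$ edges, and minimum degree at least two. Counting pairings of half-edges shows that at most $(2h)^h/\prod_id_i!$ simple graphs have a given degree sequence $(d_i)$. Each appears with probability at most $(\mu/n)^h\prod_ix_i^{d_i}$. Thus, for any $a,\theta\in(0,1]$,

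$$E_{m,j}\le\Big(\frac{2h\mu}{n}\Big)^ha^{-m}\theta^{-2h}\prod_{i=1}^n\Big(1+a\sum_{d\ge2}\frac{(\theta x_i)^d}{d!}\Big).\tag{4}$$

Write $s=\theta x_i$. The logarithm of the $i$-th factor is at most $as^2$ if $s\le1$, and at most $s\le s^{2+\eta}$ otherwise. Choose $\theta=(m/n)^{1/(2+\eta)}$ and $a=\theta^\eta$. The product in (4) is then at most $e^{2Mm}$, and

$$a^{-m}\theta^{-2h}=(n/m)^{m+(1-\beta)j}.$$

Since $h\le3m$, we obtain

$$E_{m,j}\le C^m(m/n)^{\beta j},\qquad C=\max\{1,6\mu\}^3e^{2M}.$$

Set $K=(2C)^{2/\beta}$. If $(n/m)^j\ge K^m$, then $E_{m,j}\le2^{-m}(m/n)^{\beta/2}$. The sum over all such pairs with $1\le j\le2m$ is $O(n^{-\beta/2})$. With high probability, none of these subgraphs exists.

Suppose that the lemma's bound fails for some $\lambda$, and take an inclusion-minimal violating subgraph, with $m$ nodes and $m+j$ edges. By minimality, its minimum degree is at least two, and $m/\lambda<j\le m/\lambda+1\le2m$. Moreover, $(n/m)^j\ge K^{\lambda j}\ge K^m$. It is therefore one of the excluded subgraphs. ■

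***Theorem** 5:* Fix $\gamma>3$ and $\mu>0$. There is a constant $c>0$ such that $\Gamma=\Gamma(n,\gamma,\mu)$ has the following properties with high probability, simultaneously for all hypergraphs that it carries.

1. For every $0<\epsilon<1$, Algorithm 2 with a swap size depending only on $\epsilon$ has ratio $1-\epsilon$ whenever $t\le c\,\epsilon\ln(n/k)$.
2. With a constant swap size, Algorithm 2 has ratio $e^{-O(t)}$ for all $k$ and $t$.

*Proof:* Take $K$ from Lemma 8. Let $c=1/(7\ln(8K^{32}))$, $\delta=\epsilon/7$, and $\lambda=32t/\delta$. If $t\le c\,\epsilon\ln(n/k)$, then

$$8tK^\lambda\le(8K^{32})^{t/\delta}\le n/k.$$

So Lemma 8 supplies the hypothesis of Lemma 7. Lemma 5 and (1) give ratio $(1-5\delta)(1-2\delta)\ge1-\epsilon$.

For the second claim, take $\epsilon=1/2$. Either the first claim applies or $k/n>e^{-2t/c}$. In the latter case, every set of $k$ seeds has ratio at least $k/n$. ■

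In particular, for every fixed deadline and $k=o(n)$, each exponent above three admits an approximation scheme. Theorem 2 shows that, in the same regime, exponents between two and three do not admit even ratio $n^{\epsilon-1}$ for all fixed deadlines. Theorem 5 makes no assumption that influence decays, and it holds even when all weights equal one.

## VI. Conclusion

For fixed deadlines and arbitrary crowds, nowhere denseness is the boundary between ratio $k^{-o(1)}$ and hardness of ratio $n^{\epsilon-1}$ on subgraph-closed classes of networks. Polynomial expansion yields an approximation scheme, as do Chung–Lu networks with $\gamma>3$ and $k=o(n)$. All the algorithms rely on the freedom to seed any user, which lets separators replace distant seeds. We have not settled the critical exponent $\gamma=3$, the classification for crowds of bounded size, or planar networks without a deadline. The polynomial running times can also have large exponents, and we make no experimental claims.
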